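\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Oh}{\mathcal{O}}

\title{Representing Continuous Anti-symmetric Functions\\ via Shifted Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fermionic wave functions are anti-symmetric and continuous. Ye et al.\ proved
that every such function of $N$ particles in $\R^d$ is a combination of $dN+1$
fixed anti-symmetric functions, computable in $\tilde\Oh(N^2)$ operations, with
continuous symmetric coefficients. Their proof uses generic projections and
Sard's theorem. We prove the same theorem with the pigeonhole principle: the
particles have $dN$ coordinates, so among $dN+1$ shifts of a cubic grid, one has
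no particle on a wall. The resulting basis is explicit and is evaluated by
sorting. It also yields their representation by $dN+1$ generalized Slater
determinants.
\end{abstract}

\section{Introduction}

In quantum mechanics, a system of identical fermions is described by a wave
function that changes sign whenever two particles are exchanged. Variational
methods must build this rule into their trial functions, and neural network
models usually do so with determinants \cite{pfau,hermann}. One would like an
ansatz that reaches every anti-symmetric continuous (ASC) function, has
continuous learnable parts, and is cheap to evaluate.

Hutter \cite{hutter} showed that one generalized Slater determinant with
continuous entries suffices on the line, and asked what happens in higher
dimensions. Han et al.\ \cite{han} approximated anti-symmetric functions on a
lattice, with a number of terms that grows with the accuracy. Chen and Lu
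\cite{chenlu} obtained an exact representation on compact domains from
polynomially many basis functions. Ye et al.\ \cite{ye} then proved that $dN+1$
terms give an exact representation on the whole space, at a cost of
$\tilde\Oh(N^2)$, where $\tilde\Oh$ suppresses logarithmic factors.

However, their proof rests on a statement about generic directions: for almost
every choice of $dN+1$ directions, every set of $N$ distinct points projects
injectively along one of them. To prove it, they parametrize the exceptional
choices by finitely many smooth maps and apply Sard's theorem. Dym, Lawrence and
Siegel \cite{dls} obtained this property with $d(N-1)$ generic directions, and
the later architectures of \cite{dlm,fu} rely on it as well.

In this work, we prove the representation theorem of \cite{ye} without any such
statement. We place the particles in a grid fine enough to separate them, and
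take the sign of the permutation that sorts their cells. This sign is locally
constant unless a particle lies on a wall, and counting coordinates shows that
one of $dN+1$ shifted grids avoids this. The proof is self-contained and uses no
genericity, measure theory or dimension argument.

\section{Preliminary}

Fix $N\ge2$ and $d\ge1$. A configuration is a matrix $\X\in\R^{N\times d}$ whose
row $X_i=(X_{i1},\dots,X_{id})$ is the position of particle $i$. Wave functions
and coefficients may be complex-valued.

\paragraph{Anti-symmetry.}
A function of $\X$ is \emph{symmetric} if exchanging two rows leaves it
unchanged, and \emph{anti-symmetric} (AS) if every such exchange reverses its
sign. An AS function vanishes on the collision set
\[
\Omega=\{\X : X_i=X_j\text{ for some }i\ne j\}.
\]

\paragraph{Generalized Slater determinant.}
Write $X_{\ne j}$ for the rows other than $X_j$. A generalized Slater
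determinant \cite{pfau} is a function
$\det\big[\psi_i(X_j\,|\,X_{\ne j})\big]_{j,i=1}^N$ in which each $\psi_i$ is
symmetric in the particles listed after the bar.

\paragraph{Representing ASC functions.}
Ye et al.\ use the products $\prod_{i<j}y^\top(X_i-X_j)$ as a basis. A direction
$y$ can be spoiled by any of the $\binom N2$ \emph{pairs} of particles, so direct
counting calls for $\Oh(dN^2)$ directions. Genericity is what brings this down
to $\Oh(dN)$. This suggests a question:

\smallskip\noindent
\emph{Is there a basis whose members can be spoiled only by individual
coordinates, of which there are just $dN$?}

\section{Continuous Anti-symmetric Representation via Shifted Grids}

\paragraph{AS basis.}
For $\U\in\R^{N\times d}$, round the rows down entrywise to get the \emph{cells}
$\lfloor U_1\rfloor,\dots,\lfloor U_N\rfloor\in\mathbb Z^d$. Let $s(\U)$ be the
sign of the permutation that sorts the cells lexicographically, with $s(\U)=0$
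if two cells coincide. Let
\[
w(\U)=\min_{i,l}\operatorname{dist}(U_{il},\mathbb Z)
\]
be the least distance from a particle to a wall of the unit grid. For
$\X\notin\Omega$, put $\delta(\X)=\min_{i<j}\|X_i-X_j\|_\infty>0$, and for
$k=1,\dots,K$ define
\begin{equation}\label{eq:basis}
\U^k=\frac{\X}{\delta(\X)}+\frac kK,
\qquad
\tilde f_k(\X)=s(\U^k)\,w(\U^k).
\end{equation}
Here $k/K$ is added to every entry.

\begin{lemma}[Shifted Grids]\label{lem:grid}
Let $K\ge dN+1$. On $\R^{N\times d}\setminus\Omega$, the functions
$\tilde f_1,\dots,\tilde f_K$ are anti-symmetric, are continuous, and have no
common zero.
\end{lemma}

The scaling puts the particles in different cells, the factor $w$ cancels the
jumps of $s$, and each coordinate lies on a wall for at most one $k$.
Appendix~\ref{app:lemma} writes out these three steps.

\paragraph{Continuous anti-symmetric ansatz.}
We can now prove the main theorem of \cite{ye}. The passage from the lemma to
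the theorem is their normalization argument.

\begin{theorem}[Continuous Universality]\label{thm:main}
Let $K=dN+1$. There are fixed AS functions
$f_1,\dots,f_K:\R^{N\times d}\to[-1,1]$, continuous outside $\Omega$, such that
every ASC function $\Psi$ on $\R^{N\times d}$ can be written as
\[
\Psi=\sum_{k=1}^K f_k\,g_k
\]
with $g_1,\dots,g_K$ symmetric and continuous on all of $\R^{N\times d}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:grid} we may set
\begin{equation}\label{eq:normal}
f_k=\frac{\tilde f_k}{\sqrt{\tilde f_1^{\,2}+\dots+\tilde f_K^{\,2}}}
\ \text{ outside }\Omega,
\qquad f_k=0\ \text{ on }\Omega.
\end{equation}
These functions are AS, bounded by $1$, and continuous outside $\Omega$. Take
$g_k=f_k\Psi$, which is symmetric and continuous outside $\Omega$. It is also
continuous at each point of $\Omega$, because $|g_k|\le|\Psi|$ and $\Psi$ is
continuous and vanishes there. Finally,
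$\sum_k f_kg_k=\Psi\sum_k f_k^2=\Psi$ outside $\Omega$, and both sides are zero
on $\Omega$.
\end{proof}

\paragraph{Computation of the construction.}
Finding $\delta(\X)$ takes $\Oh(dN^2)$ operations. For each $k$, the cells and
the weight take $\Oh(dN)$, sorting the cells takes $\Oh(dN\log N)$, and the sign
is read from the cycles of the permutation in $\Oh(N)$. The whole basis thus
costs $\Oh(d^2N^2\log N)$, which is $\tilde\Oh(N^2)$ for fixed $d$. As in
\cite{ye}, the coefficients $g_k$ are left to a symmetric network.

The logarithm can be removed. Sort each column of $\X$ once. Rounding is
monotone, so for each $k$ one scan per column replaces the entries of
$\lfloor\U^k\rfloor$ by their ranks in $\{1,\dots,N\}$, with ties kept equal.
Radix sort then orders the cells in $\Oh(dN)$ steps. The total is
$\Oh(d^2N^2)$, the same as the cost of forming the $KN$ inner products
$y_k^\top X_i$ in \cite{ye}. We have counted rounding as one operation;
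Appendix~\ref{app:variants} shows that comparisons can replace it.

\paragraph{Representation via determinants.}
The second theorem of \cite{ye}, which answers Hutter's question, follows from
the same basis.

\begin{theorem}\label{thm:det}
Every ASC function on $\R^{N\times d}$ is a sum of $dN+1$ generalized Slater
determinants with continuous entries.
\end{theorem}

The $k$-th determinant equals $f_k^2\Psi$. Wherever this function is nonzero,
the $k$-th grid orders the particles in a locally constant way, which is all
that Hutter's one-dimensional construction needs. The proof is in
Appendix~\ref{app:det}.

Several ingredients above come from earlier work. Han et al.\ \cite{han} already
attach a sign to a configuration by sorting lattice cells lexicographically.
Their lattice is fixed, and they spend one term on each set of occupied cells.
Damping an ordering by a weight that vanishes where the ordering jumps is the
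idea behind the weighted frames of \cite{dls} and the signed minimal gap of
\cite{dlm}, both of which use projections. The pigeonhole argument for shifted
grids is classical in superposition theorems \cite{kolmogorov,ostrand} and in
computational geometry \cite{hm,chan}. Our contribution is to combine it with a
mesh that shrinks with $\delta(\X)$, so that $dN+1$ grids serve all
configurations exactly.

We do not claim that $dN+1$ is optimal, and Appendix~\ref{app:variants} lowers
it to $(d-1)(N-1)+1$. Two basis functions suffice in the plane \cite{fu}. For
$d\le3$, at most two complex determinants suffice if one asks only for
approximation in $H^1$ or $H^2$ \cite{carleo}. Topology gives another route to
a basis: cover the unordered configuration space by open sets on which the
particles can be numbered continuously, and take a partition of unity. The least
size of such a cover is a Schwarz genus, studied in \cite{roth} and recently
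determined in \cite{genus}. Its value alone does not bound the cost of
evaluation, whereas our grids form a cover that can be computed directly.

\section{Conclusion}
The $dN+1$ term representation of ASC functions follows from the fact that $dN$
coordinates cannot block $dN+1$ shifts of a grid. This gives an explicit basis
with quadratic cost, together with the determinant representation. We have not
tested how well this basis trains in variational calculations.

\appendix

\section{Proof of Lemma \ref{lem:grid}}\label{app:lemma}

\textbf{Lemma \ref{lem:grid} (restated).} For $K\ge dN+1$, the functions
$\tilde f_k$ of \eqref{eq:basis} are anti-symmetric and continuous outside
$\Omega$, and have no common zero there.

\begin{proof}
\textbf{a. Anti-symmetry.} Any two rows of $\U^k$ differ by at least $1$ in some
coordinate, so the cells are distinct and $s(\U^k)=\pm1$. Exchanging two
particles preserves $\delta$ and $w$, and reverses $s$.

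\textbf{b. Continuity.} The function $|\tilde f_k|=w(\U^k)$ is continuous in
$\X$, so $\tilde f_k$ is continuous at its zeros. At any other point no entry of
$\U^k$ is an integer, so the cells, and hence $s(\U^k)$, are constant nearby.

\textbf{c. No common zero.} Fix $\X\notin\Omega$. The shifts $k/K$ are distinct
modulo $1$, so each of the $dN$ numbers $X_{il}/\delta(\X)$ is moved to an
integer by at most one of them. Since $K>dN$, some $\U^k$ has no integer entry,
and then $\tilde f_k(\X)\ne0$.
\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

\textbf{Theorem \ref{thm:det} (restated).} Every ASC function $\Psi$ is a sum of
$dN+1$ generalized Slater determinants with continuous entries.

\begin{proof}
We adapt the construction of \cite{hutter}, as was done in \cite{ye}. Since
$\Psi=\sum_k f_k^2\Psi$, it suffices to write $f_k^2\Psi$ as one determinant for
each fixed $k$.

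Let $c=|f_k|\,g_k$, where $g_k=f_k\Psi$. This function is symmetric and
continuous outside $\Omega$, and it is continuous on $\Omega$ because
$|c|\le|\Psi|$. Put
\[
a_1=c\,|c|^{1/N-1},\qquad a_2=\dots=a_N=|c|^{1/N},
\]
with $a_1=0$ where $c=0$. The $a_i$ are symmetric and continuous, have modulus
$|c|^{1/N}$, and have product $c$. For $\X\notin\Omega$, let $r_j$ be the
position of particle $j$ when the cells of $\U^k$ are sorted, and define
\[
\psi_i(X_j\,|\,X_{\ne j})=
\begin{cases}
a_i(\X) & \text{if }\X\notin\Omega\text{ and }r_j=i,\\
0 & \text{otherwise.}
\end{cases}
\]
Both $a_i(\X)$ and $r_j$ depend only on $X_j$ and the unordered collection of
the other particles, so $\psi_i$ is well defined and symmetric in $X_{\ne j}$.

At a point where $c\ne0$, we have $\X\notin\Omega$ and $w(\U^k)>0$. The $r_j$
are then constant nearby, so $\psi_i$ is continuous there. At a point where
$c=0$, continuity follows from $|\psi_i|\le|c|^{1/N}$.

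Outside $\Omega$, the matrix $[\psi_i(X_j\,|\,X_{\ne j})]_{j,i}$ is a permutation
matrix of sign $s(\U^k)$ with column $i$ multiplied by $a_i$. As
$s(\U^k)|f_k|=f_k$, its determinant is $s(\U^k)\,c=f_k^2\Psi$. On $\Omega$, the
matrix and $f_k^2\Psi$ are both zero.
\end{proof}

\section{Two Variants}\label{app:variants}

The proofs above do not depend on this appendix.

\paragraph{Avoiding rounding.}
Let $\tau(t)=\min\{\max\{t,0\},1\}$, and for $\X\notin\Omega$ set
\[
Z_{il}=\sum_{j=1}^N\tau\!\left(\frac{X_{il}-X_{jl}}{\delta(\X)}\right)\in[0,N-1].
\]
The matrix $\mathbf Z$ is continuous in $\X$, its rows are permuted along with
those of $\X$, and it costs $\Oh(dN^2)$ operations. If
$X_{il}-X_{ml}\ge\delta(\X)$, then $Z_{il}-Z_{ml}\ge1$: the term $j=m$
contributes $1$ to the difference, and no term contributes a negative amount.
So any two rows of $\mathbf Z$ differ by at least $1$ in some coordinate, and all
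the proofs hold with $\mathbf Z$ in place of $\X/\delta(\X)$. Each
$\lfloor Z_{il}\rfloor$ is now found by $\Oh(\log N)$ comparisons, and each
$\lfloor Z_{il}+k/K\rfloor$ by one more. The total cost remains $\Oh(d^2N^2)$.

\paragraph{Fewer terms.}
For $d\ge2$, both theorems hold with $K=(d-1)(N-1)+1$. Take
$\U^k=\mathbf Z+k/(K+1)$ for $k=1,\dots,K$. Define $w$ from the first $d-1$
columns only, and define $s$ and the $r_j$ by sorting the keys
\[
\big(\lfloor U^k_{i1}\rfloor,\dots,\lfloor U^k_{i,d-1}\rfloor,\;U^k_{id}\big)
\]
lexicographically. The keys are distinct by the separation just proved. Where
$w>0$, their order is locally constant, because the floors are locally constant
and strict inequalities between last entries persist. This gives steps a and b.

For step c, each column of $\mathbf Z$ contains a zero, at a particle whose
coordinate is smallest, and no shift moves zero to an integer. At most
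$(d-1)(N-1)$ other entries lie in the first $d-1$ columns, and each rules out at
most one shift. Hence some shift has $w>0$. The proofs of
Theorems~\ref{thm:main} and~\ref{thm:det} then apply unchanged. In three
dimensions this uses $2N-1$ terms in place of $3N+1$.

\end{document}
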